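# An Optimal Reduction from Average Precision to Pairs and Short Lists

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking functions are evaluated by mean average precision (MAP) over a whole corpus, but are usually trained on pairs or short lists of documents. We determine how much this mismatch must cost. Suppose that some function in a hypothesis class has MAP at least $1-\eta$, and that we can optimize over the class any objective built from lists of $k$ documents. We show that, as $\eta\to0$, the smallest MAP loss that a black-box reduction can guarantee is

$$(1+o(1))\,\eta\,\max\left\{1,\ \frac{\ln(1/\eta)}{\ln\left(k^2\ln(1/\eta)\right)}\right\},$$

uniformly in $k\ge2$. Our algorithms attain this bound for every distribution, regardless of the size of the corpus or the number of relevant documents. Improving on it takes exponentially many training queries or optimizer calls in the description length of a hypothesis. Pairwise training therefore gives a MAP guarantee that is free of the corpus size, no fixed list length gives a constant factor, and about $\eta^{-1/2}$ documents per list are necessary and sufficient to match the best hypothesis.

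**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval Models

**General Terms:** Algorithms, Theory

**Keywords:** Average Precision, Learning Reductions, Ranking

## 1. INTRODUCTION

Average precision depends on the position of each relevant document in an entire ranking. Most training objectives instead add up terms that each involve a few documents. Yue, Finley, Radlinski and Joachims [18] illustrated that an optimizer for ROCArea, the standard pairwise objective, can select a hypothesis with inferior MAP. Their example concerns a single run with uniform weights. It leaves open whether the defect can be repaired by reweighting, mining hard negatives, using longer lists, or fusing many runs.

Earlier work has followed two main routes. The first builds an objective specifically for MAP. Examples are the structural SVM of [18] and its faster successors [10], and reweighting schemes such as LambdaRank [4] and AdaRank [17]. These methods are not known to compete with the best hypothesis on arbitrary distributions, and there are obstacles to exact optimality. No convex loss on document scores is calibrated for MAP [5]. Calibrated convex surrogates exist [13], but they need quadratically many dimensions [12], and exact decoding is NP-hard [9].

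The second route reduces ranking to a simpler learning problem. Balcan et al. [2] and Ailon and Mohri [1] turn a pairwise classifier into a ranker at a constant-factor cost. Their losses are sums over pairs, with weights fixed by the true ranking. MAP is not of this form.

In this paper we find the optimal reduction for MAP, including its leading constant, for every list length. To our knowledge, no reduction to pairs or short lists was known to compete with the best MAP in a class independently of the corpus size, and no lower bound was known against adaptive reweighting. The obstruction turns out to be a conflict between narrow and broad queries over the first few positions.

We first define the problem and state the result. We then give the algorithms, with proofs of correctness and an analysis of running time, and finish with the matching lower bound.

## 2. THE LEARNING PROBLEM

A query $x$ comes with documents $[n]=\{1,\dots,n\}$ and a nonempty set $y\subseteq[n]$ of relevant ones. The pair $(x,y)$ is drawn from an arbitrary distribution. We write $P=|y|$, which may vary between queries, and $\bar y=[n]\setminus y$.

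For a ranking $\sigma$, let $m_a=m_a(\sigma)$ be the number of non-relevant documents ahead of the $a$th relevant one, so that $m_1\le\dots\le m_P$. One minus average precision is

$$\Delta(y,\sigma)=\frac1P\sum_{a=1}^P\frac{m_a}{a+m_a}.$$

A hypothesis $h$ maps queries to rankings. Its MAP loss is $\Delta(h)=\mathbb E\,\Delta(y,h(x))$. We fix a finite class $\mathcal H$ of at least two hypotheses.

A **$k$-list oracle** takes a finite collection of triples $(x,S,c)$, where $S$ is a set of at most $k$ documents and $c$ assigns a real cost to each ordering of $S$. It returns an $h\in\mathcal H$ minimizing $\sum c(h(x)|_S)$, with ties broken arbitrarily. For $k=2$ this is weighted classification of pairs, which includes ROCArea under any weighting.

A **$k$-learner** knows $n$, $|\mathcal H|$ and a bound $\eta\ge\min_h\Delta(h)$. It may draw labeled queries, call the oracle, and evaluate the returned hypotheses anywhere. It outputs a ranking function, which may be randomized and need not belong to $\mathcal H$. Its loss is averaged over all randomness, including that of training.

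Throughout,

$$L=\ln(1/\eta),\qquad b=\ln(k^2L).$$

Constants in $O(\cdot)$ are absolute, and $o(1)$ tends to zero as $\eta\to0$, uniformly in all other quantities.

### 2.1 MAP vs ROCArea

One unweighted call gives no guarantee. Let $h_1$ rank perfectly, except that it puts a fraction $\eta$ of the relevant documents last. Let $h_2$ put all relevant documents just after a fraction $\eta/2$ of the non-relevant ones. ROCArea prefers $h_2$. However, $\Delta(h_1)\le\eta$, while $\Delta(h_2)\to1$ as the corpus grows.

Reweighting can fix that example. Table 1 shows a difficulty that it cannot fix. There is one special document $\star$, and $P$ others in random order.

| Query | Relevant | Position of $\star$ | Loss |
|---|---|---|---|
| Narrow | $\star$ only | first with probability $1-\theta$, otherwise last | at most $\theta$ |
| Broad | all but $\star$ | after a fraction $\theta$ of the others | about $\ln(1/\theta)/P$ |

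**Table 1: Two Good Rankers with the Same Pairwise Statistics**

In both rows, any given document precedes $\star$ with probability $\theta$. A learner that cannot tell the rows apart must either put $\star$ first and lose about $(\ln P)/P$ on broad queries, or lose at least $1/2$ on narrow ones.

### 2.2 MAP vs Short Lists

Our main result shows that this example, extended to lists, is the worst case.

**THEOREM 1.** *Let $k\ge2$.*

*(a) There is a $k$-learner with loss at most $(1+o(1))\,\eta\max\{1,L/b\}$ for every class and distribution. It makes $\mathrm{poly}(1/\eta)\ln(2n)$ calls, each on $2^{O(k)}\mathrm{poly}(1/\eta)\ln|\mathcal H|$ triples.*

*(b) There is a constant $C=C(k,\eta)$ such that the following holds for all $T\ge2$. Every $k$-learner that uses at most $T$ labeled queries and $T$ calls has loss at least $(1-o(1))\,\eta\max\{1,L/b\}$ on some instance with $|\mathcal H|\le T^C$, $n=O(L/\eta)$ and $\min_h\Delta(h)\le\eta$.*

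*(c) The factor $2^{O(k)}$ in (a) can be removed at the price of at most doubling the loss bound.*

Part (b) places no limit on computation or on the size of a call. It also allows calls made after the test query is seen.

## 3. OPTIMIZING AVERAGE PRECISION

We first use pairs to learn a coarse ranking, and then repair its top positions. The repair takes one form for short lists and another for long ones. We assume that $\eta$ is sufficiently small wherever an $o(1)$ appears.

### 3.1 Local Objectives

Call $G(x,y,\sigma)$ **$k$-local with range $B$** if, given $(x,y)$, we can draw $(S,c)$ with $|S|\le k$, $|c|\le B$, and $\mathbb E\,c(\sigma|_S)=G(x,y,\sigma)$ for all $\sigma$. The function $G$ may depend on hypotheses returned earlier.

**OBSERVATION 1.** *One call on $O(B^2\epsilon^{-2}\ln|\mathcal H|)$ triples, drawn from fresh queries, minimizes $\mathbb E\,G(x,y,h(x))$ over $\mathcal H$ to within $\epsilon$ in expectation.*

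This is the usual consequence of Hoeffding's inequality for a finite class.

**OBSERVATION 2.** *Give the documents nonnegative weights of total at most 1. Let $\xi$ be the weight ahead of a fixed document $i$, with or without $i$ itself. Then $\xi^d$ and $(1-\xi)^d$ are $(d+1)$-local with range 1. Any polynomial in $\xi$ of degree $d$ that is bounded by 2 on $[0,1]$ is $(d+1)$-local with range $2^{O(d)}$.*

Indeed, $\xi^d$ is the probability that $d$ independent draws from the weights, where a draw may be empty, are all counted in $\xi$. Likewise $(1-\xi)^d$ is the probability that none is. Expanding a bounded polynomial in Chebyshev polynomials shows that its coefficients have absolute sum $2^{O(d)}$.

We also need objectives defined on a distribution $\mu$ over rankings:

$$\Lambda(\mu)=\sum_e\alpha_e\max_{v\in\Theta_e}\ v\cdot\mathbb E_{\sigma\sim\mu}\,z_e(\sigma).\tag{1}$$

Here $\alpha_e\ge0$ and $\sum_e\alpha_e\le A$. Each $\Theta_e=\{v:0\le v_j\le c_e,\ \sum_jv_j\le1\}$ has dimension at most $2n$. Each coordinate of $z_e$ lies in $[-1,1]$ and is $k$-local with range $B$. All of these may depend on $(x,y)$. We identify a ranking with the point mass on it.

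**PROPOSITION 1.** *With $T=O(A^2\epsilon^{-2}\ln(2n))$ calls we can find $h_1,\dots,h_T$ such that the uniform distribution $\mu(x)$ on $h_1(x),\dots,h_T(x)$ satisfies*

$$\mathbb E\,\Lambda(\mu(x))\le\min_h\mathbb E\,\Lambda(h(x))+\epsilon.$$

PROOF. We use the no-regret argument of Freund and Schapire [7]. On a closed convex subset of a $d$-dimensional simplex, with linear gains in $[-1,1]^d$, follow-the-regularized-leader with entropy has average regret $O(\sqrt{\ln d/T})$ [15].

For each $(x,y)$ and $e$, run this algorithm on $\Theta_e$, with a slack coordinate, against the gains $z_e(h_t(x))$. Its choice $v_{e,t}$ depends only on $(x,y)$ and $h_1,\dots,h_{t-1}$, so it can be computed for a fresh query.

The function $G_t(\sigma)=\sum_e\alpha_e\,v_{e,t}\cdot z_e(\sigma)$ is $k$-local with range $AB$, and $G_t(\sigma)\le\Lambda(\sigma)$. Choose $h_t$ by Observation 1 with accuracy $\epsilon/2$. The regret bound gives $\Lambda(\mu(x))\le\frac1T\sum_tG_t(h_t(x))+\epsilon/2$ for every $(x,y)$. Taking expectations finishes the proof. □

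### 3.2 Finding a Coarse Ranking

Consider the loss

$$\Phi(y,\sigma)=\frac1P\sum_{a=1}^P\min\{1,m_a/P\}\ \le\ 2\Delta(y,\sigma).$$

Let $\mu_{ji}$ be the probability under $\mu$ that $j$ precedes $i$. Then $\Phi$ extends to distributions in the form (1), with $k=2$:

$$\Phi(y,\mu)=\frac1P\sum_{i\in y}\ \max_{v\in[0,1/P]^{\bar y},\ \sum v_j\le1}\ \sum_{j\in\bar y}v_j\mu_{ji}.$$

Algorithm 1 minimizes this extension and then sorts by degree, as in [2].

**Algorithm 1** Coarse ranking.

1. Obtain $\mu(x)$ from Proposition 1, applied to $\Phi$ with $\epsilon=\eta$.
2. Say that $j$ *beats* $i$ if $\mu_{ji}>1/2$, breaking ties by index.
3. Let $\pi(x)$ sort the documents by increasing number of defeats.

**LEMMA 1.** *For every $y$, $\Phi(y,\pi)\le20\,\Phi(y,\mu)$.*

PROOF. For an integer $d\ge0$, a tournament has at most $2d$ vertices with fewer than $d$ defeats, as one sees by averaging over the games among those vertices. The same holds for wins.

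Let $e_i$ be the number of non-relevant documents that beat $i\in y$. Then

$$E:=\sum_{i\in y}\min\{P,e_i\}\le2P^2\,\Phi(y,\mu).$$

Call $i$ *good* if $e_i<P$. A good document has fewer than $2P$ defeats. Let $J$ be the set of non-relevant documents with fewer than $2P$ defeats, so $|J|\le4P$. If $j$ beats $f_j$ relevant documents, then

$$\sum_{j\in J}f_j\le\sum_{i\in y}\min\{4P,e_i\}\le4E.$$

Suppose that a non-relevant $j$ precedes a good $i$ in $\pi$. Then $j\in J$. Let $n_j$ count the defeats of $j$ within $\bar y$, and let $o_i$ count the wins of $i$ within $y$. Comparing total defeats gives

$$n_j+P-f_j\le e_i+P-1-o_i.$$

Hence $n_j<e_i$ or $o_i<f_j$. For each $i$, at most $2e_i$ documents $j$ satisfy the first condition. For each $j$, at most $2f_j$ documents $i$ satisfy the second. Charging $P$ for each relevant document that is not good, we get $P^2\Phi(y,\pi)\le2E+8E$. □

From now on, $\pi_j$ is the position of $j$ in $\pi$, $\mathrm{Top}_r=\{j:\pi_j\le r\}$, and $\phi=\Phi(y,\pi)$. Lemma 1 and the definition of $\Phi$ give

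$$\mathbb E\,\phi\le60\eta,\qquad|y\setminus\mathrm{Top}_{2P}|\le\phi P,\qquad|\bar y\cap\mathrm{Top}_{P/2}|\le2\phi P.\tag{2}$$

For the second bound, a relevant document outside $\mathrm{Top}_{2P}$ follows more than $P$ non-relevant ones. For the third, at least $P/2$ relevant documents follow all of $\mathrm{Top}_{P/2}$.

### 3.3 Short Lists

Here we assume $b\le L^{1/6}$, which includes the case of pairs. Put

$$K=k^2,\qquad\beta=b^4/L,\qquad\kappa=\beta/(4K).$$

Note that $b\to\infty$ and $b\beta\to0$.

We need a polynomial $g$ of degree $k-1$ such that

$$\tfrac1{36}\min\{1,K\xi\}\le g(\xi)\le\min\{1,K\xi\}\qquad(0\le\xi\le1).\tag{3}$$

The Fejér kernel supplies one. With $\xi=\sin^2\omega$ and $\omega$ in the first quadrant, let

$$g(\xi)=1-\left(\frac{\sin k\omega}{k\sin\omega}\right)^2=\frac2{k^2}\sum_{p,q=1}^k\sin^2((p-q)\omega).$$

The upper bound follows from $|\sin d\omega|\le|d|\sin\omega$ and $\frac2{k^2}\sum(p-q)^2=(k^2-1)/3$. If $K\xi\ge2$, the first formula gives $g\ge1/2$. Otherwise $k\omega<2.23$. Since $\sin u\ge u/3$ on $[0,2.23]$, we then get $g\ge(k^2-1)\xi/27\ge K\xi/36$.

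For a document $j$, a set $D$ of documents and an integer $1\le r\le2n$, define

$$q_r(j,D)=\mathbb E_{\sigma\sim\mu}\ g\!\left(\frac{|\{l\in D\cap\mathrm{Top}_r:\ l\text{ precedes }j\text{ in }\sigma\}|}{r}\right).$$

The quantity inside the expectation is $k$-local by Observation 2.

Call $(x,y)$ *clean* if $\phi\le\kappa/2$. Let $W=\{j:\pi_j<2\kappa P\}$ and $J=W\cap\bar y$. By (2), a clean query has $|J|\le2\phi P\le\kappa P$. We use two objectives:

$$\Lambda_1=\frac1P\sum_{i\in y}\ \max_{KP\le r\le2n}q_r(i,\bar y),\qquad
\Lambda_2=\frac{\mathbf 1_{[\text{clean}]}}P\sum_{j\in J}\left(1-\frac{q_{2P}(j,[n])}{b\beta}\right)_+.$$

An empty maximum is zero. The first objective charges for relevant documents that are often overtaken by non-relevant ones. The second charges for non-relevant documents near the top that are almost never overtaken. Both have the form (1). Let

$$b'=\ln\frac1{291\,b\kappa}=b-O(\ln b).$$

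**Algorithm 2** Repairing the top with short lists.

1. Obtain $\mu(x)$ from Proposition 1, applied to $\Lambda_1/b+b'\Lambda_2$ with $\epsilon=\eta/b$.
2. On a test query, let $r_j$ be the largest $r\le2n$ with $q_r(j,[n])\ge\beta$, or $0$ if there is none.
3. Declare each document *exempt* independently with probability $\beta$.
4. Give $j$ the key $\pi_j$ if it is exempt, and $\max\{\pi_j,\kappa r_j\}$ otherwise.
5. Output the ranking $R$ that sorts by increasing key.

Steps 2–5 use neither $y$ nor $P$. The exemptions keep some relevant documents ahead of a demoted one, even when nearly every document is a candidate for demotion.

#### 3.3.1 Proof of Correctness

We first show that a good hypothesis makes both objectives small.

**LEMMA 2.** *For a single ranking $\sigma$, we have $\Lambda_1(\sigma)\le2\Delta(y,\sigma)$ and $b'\Lambda_2(\sigma)\le\Delta(y,\sigma)$.*

PROOF. If $i$ is the $a$th relevant document and $r\ge KP$, then (3) gives $q_r(i,\bar y)\le\min\{1,m_a/P\}$. So $\Lambda_1\le\Phi\le2\Delta$.

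For the second claim, suppose that the query is clean and that $Z\ge1$ documents of $J$ have a positive term. Then $\Lambda_2\le Z/P$ and $1\le Z\le\kappa P$.

By (3) and $36b\beta<1$, each of these documents follows fewer than $2P\cdot36b\beta/K=288b\kappa P$ members of $\mathrm{Top}_{2P}$. By (2), it follows fewer than $a_0=\lceil289b\kappa P\rceil$ relevant documents. Thus $m_a\ge Z$ for all $a\ge a_0$. Since $a_0+Z\le291b\kappa P$,

$$\Delta\ge\frac1P\sum_{a=a_0}^P\frac Z{a+Z}\ge\frac ZP\ln\frac{P}{a_0+Z}\ge b'\,\frac ZP.\qquad\square$$

We bound the loss of $R$ by splitting it into a head and a tail. Let $\psi(z)=z\ln(1+1/z)$, which is increasing and concave.

**LEMMA 3.** *Fix a ranking and an integer $0\le X<P$. The terms $a>X$ contribute at most $2\Phi\cdot\left(2+\ln\frac P{X+1}\right)$ to $\Delta$. If $m_a\le zP$ for all $a\le X$, the other terms contribute at most $\psi(z)$.*

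PROOF. We have $m_a/(a+m_a)\le(P/a)\min\{1,m_a/P\}$. The terms with $a>P/2$ therefore contribute at most $2\Phi$. For $a\le P/2$, monotonicity of $m_a$ gives $\min\{1,m_a/P\}\le2\Phi$. The first claim follows from $\sum_{X<a\le P}1/a\le1+\ln\frac P{X+1}$. The head is at most $\int_0^1\frac z{u+z}\,du=\psi(z)$. □

**THEOREM 2.** *If $b\le L^{1/6}$, then Algorithm 2 has loss at most $(1+o(1))\,\eta L/b$.*

PROOF. Lemma 2 and Proposition 1 give $\mathbb E[\Lambda_1/b+b'\Lambda_2]\le(1+3/b)\eta$ at the learned $\mu$. Hence

$$\mathbb E\,\Lambda_1=O(b\eta),\qquad\mathbb E\,\Lambda_2\le(1+o(1))\,\eta/b.\tag{4}$$

*Few relevant documents are demoted far.* Suppose that $i\in y$ has $\kappa r_i>P/2$, so that $r=r_i>2KP/\beta$. Inequality (3) implies $g(\xi+\xi')\le36g(\xi)+K\xi'$. Therefore

$$\beta\le q_r(i,[n])\le36\,q_r(i,\bar y)+KP/r\le36\,q_r(i,\bar y)+\beta/2.$$

So there are at most $72\Lambda_1P/\beta$ such documents.

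Every other relevant $i$ has key at most $\max\{\pi_i,P/2\}$. A non-relevant document ahead of it in $R$ is either ahead of it in $\pi$ or lies in $\mathrm{Top}_{P/2}$. By (2), whatever the exemptions,

$$\Phi(y,R)\le\Phi^*:=72\Lambda_1/\beta+3\phi,\qquad\text{and}\qquad\mathbb E\,\Phi^*=O(b\eta/\beta).$$

*Queries that are not clean.* Take $X=\min\{\lfloor\phi P\rfloor,P-1\}$. The head is at most $X/P\le\phi$, and $P/(X+1)\le2/\kappa$. Lemma 3 gives $\Delta(y,R)=O(b\Phi^*)$.

*Clean queries.* Let $X$ be the number of exempt documents in $W\cap y$. It is binomial with success probability $\beta$. We have $|W\cap y|+1\ge2\kappa P-|J|\ge\kappa P$. The bound

$$\mathbb E\,\frac1{1+\mathrm{Bin}(d,p)}\le\frac1{(d+1)p}\tag{5}$$

then gives $\mathbb E[P/(X+1)]\le1/(\beta\kappa)$. By Lemma 3 and Jensen's inequality, the expected tail is $O(b\Phi^*)$.

The first $X$ relevant documents of $R$ have keys below $2\kappa P$. So a non-relevant $j$ ahead of any of them lies in $J$, and either is exempt or has $r_j<2P$. In the latter case $q_{2P}(j,[n])<\beta$, and the term of $j$ in $\Lambda_2$ is at least $1-1/b$. If there are $zP$ such documents $j$, then averaging over the exemptions gives

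$$\mathbb E\,z\le2\beta\phi+\frac{\Lambda_2}{1-1/b}.$$

*Total.* Set $z=0$ on queries that are not clean. By (2), (4) and $b\beta\to0$, the overall mean of $z$ is at most $(1+o(1))\eta/b$. By concavity of $\psi$, the loss is at most

$$\psi\big((1+o(1))\,\eta/b\big)+O(b^2\eta/\beta)=(1+o(1))\,\frac{\eta L}b+O\!\left(\frac{\eta L}{b^2}\right).\qquad\square$$

### 3.4 Long Lists

For large $k$, the target ratio can be as small as 1, so we cannot afford to lose a constant factor anywhere. We instead minimize, almost exactly, the truncated loss

$$\Delta_\gamma(y,\sigma)=\frac1P\sum_{a\ge\gamma P}\frac{m_a}{a+m_a}$$

with $\gamma$ roughly $1/k^2$. The starting point is the identity

$$\frac m{a+m}=\int_0^\infty a\,e^{-\lambda a}\,(1-e^{-\lambda m})\,d\lambda.\tag{6}$$

An exponential is close to a polynomial of low degree only when the range of its exponent is limited. We therefore count most documents at reduced weight. The undercounted documents that a hypothesis ranks highly are held back at prediction time. Their weights are then doubled, as in Clarkson's reweighting method [6], so that no document is held back often.

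Fix $N\ge\max\{k^2,64\}$ and put

$$\ell=\ln N,\qquad K=c_0k^2/\ell^2,\qquad\tau=4\ell/K,\qquad\gamma=100\ell^2/K,$$

where $c_0\le1$ is a small absolute constant. We assume $\gamma\le1/10$.

**Weights.** A *scale* is an integer $s$ with $N^{-4}/n\le2^s\le N^2$. For each query and scale we keep a probability vector $u^s$ on the documents, initially uniform. Let

$$w^s_j=u^s_j+\frac{\mathbf 1_{[\pi_j\le N^32^{-s}]}}{\pi_j+2^{-s}}.$$

Then $\sum_jw_j^s\le1+\ln(1+N^3)\le1+4\ell$. Call $j$ *light* at scale $s$ if $Kw_j^s<2^s$. Every light document satisfies

$$\pi_j>(K-1)\,2^{-s}.\tag{7}$$

Given $\sigma$, list the light documents in the order of $\sigma$. Let $S_s$ be the longest prefix of this list whose $w^s$-weight is at most $\tau$.

**Filter.** A document is *blocked* at position $\rho$ if it lies in some $S_s$ with $N^{-2}\le2^s\rho\le6\ell$. At most $5\ell$ scales satisfy this condition. The ranking $R(\sigma)$ fills positions $1,2,\dots$ in turn. At each position it places the unplaced, unblocked document that $\sigma$ ranks highest. If there is none, it places any unplaced document.

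**Objective.** Let $\Pi_a$ be the prefix of $\sigma$ that ends at the $a$th relevant document. For $\lambda\in I=[1/(NP),K/P]$, put $s=\lceil\log_2\lambda\rceil$ and

$$V_a(\lambda)=\sum_{j\in\Pi_a\cap\bar y}\min\{\lambda,Kw^s_j\},\qquad
\Gamma(\sigma)=\frac1P\sum_{a=1}^P\int_Ia\left(e^{-\lambda a}-e^{-\lambda a-V_a(\lambda)}\right)d\lambda.$$

Since $V_a(\lambda)\le\lambda m_a$, identity (6) gives $0\le\Gamma\le\Delta$.

Both exponents are sums of document weights over $\Pi_a$, and these weights total at most $5K\ell$ over the corpus. We use the following fact [14, Theorem 4.1]: on $[0,B]$, the function $e^{-u}$ is within $\delta$ of a polynomial of degree $O\big(\sqrt{\max\{B,\ln(1/\delta)\}\ln(1/\delta)}\big)$. For $B=5K\ell$, $\delta=N^{-2}$ and $c_0$ small, this degree is at most $k-2$.

Replacing both exponentials by this polynomial gives $\tilde\Gamma$ with $|\tilde\Gamma-\Gamma|\le2/N$. Index the outer sum by the relevant document $i$ at which $\Pi_a$ ends. The factor $a/P$ is the probability that a random relevant document is at or ahead of $i$, which uses one more place in the list. By Observation 2, $\tilde\Gamma$ is $k$-local with range $2^{O(k)}$.

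**Algorithm 3** Filtering with long lists.

1. For $t=1,\dots,T=\lceil K\log_2(2n)\rceil$:
   - Let $h_t$ minimize $\mathbb E\,\tilde\Gamma$, under the current weights, to within $1/N$.
   - For every query and scale, double $u_j^s$ for each $j$ in the set $S_s$ of $h_t(x)$, and renormalize.
2. On a test query, pick $t$ uniformly and output $R(h_t(x))$, using the weights of round $t$.

The updates do not use labels. The weights of any query can therefore be computed on demand from $\pi,h_1,h_2,\dots$.

#### 3.4.1 Proof of Correctness

Let $Z$ be the set of documents in $y\setminus\mathrm{Top}_{2P}$ that lie in some $S_s$ with $N^{-4}\le2^sP\le N^2$.

**LEMMA 4.** *For any vectors $u^s$ and any ranking $\sigma$,*

$$\Delta_\gamma(y,R(\sigma))\le\Gamma(\sigma)+O(\ell)\left(|Z|/P+1/N\right).$$

PROOF. Fix $a\le P$ such that $a'=a-|Z|\ge\gamma P$. Put $\hat m=(m_{a'}(R)-P/N)_+$. We claim that for all $\lambda\in I$,

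$$e^{-\lambda a-V_a(\lambda)}\le e^{-\lambda(a+\hat m)}+N^{-2}.\tag{8}$$

This is immediate unless $\lambda a+V_a<2\ell$, which we now assume.

A light document $j\in\Pi_a$ contributes at least $Kw^s_j/2$ to $\lambda a+V_a$, whether or not it is relevant, because $\lambda>2^{s-1}$. The light documents of $\Pi_a$ thus have weight below $\tau$, and all of them lie in $S_s$. Let $M$ be the number of non-relevant documents in $\Pi_a\setminus S_s$. None of these is light, so $\lambda M\le V_a$. It suffices to show that $\hat m\le M$.

Let $Y=(\Pi_a\cap y)\setminus Z$, so that $|Y|\ge a'\ge\gamma P$. Consider a position $\rho$ with

$$P/N<\rho\le P/N+a+M\tag{9}$$

at which some member of $Y$ is still unplaced. We have $N^{-2}\le\lambda\rho\le3\ell$, so $S_s$ is blocked at $\rho$.

We show that some unplaced member of $Y$ is unblocked. Every scale $s'$ in force at $\rho$ has $N^{-4}\le2^{s'}P\le N^2$. So no member of $Y\setminus\mathrm{Top}_{2P}$ is blocked, by the definition of $Z$. For $\mathrm{Top}_{2P}$ there are two cases.

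- Suppose $\rho\ge24\ell P/K$. Then $2^{-s'}\ge4P/K$, and by (7) no member of $\mathrm{Top}_{2P}$ is blocked.
- Suppose $\rho<24\ell P/K$. Since $\rho>P/N$, we have $N^32^{-s'}\ge2P$. By (7), each light $j\in\mathrm{Top}_{2P}$ has $w_j^{s'}\ge1/(2\pi_j)\ge1/(4P)$. So at most $5\ell\cdot4\tau P=80\ell^2P/K$ members of $\mathrm{Top}_{2P}$ are blocked. Fewer than $24\ell P/K$ documents have been placed. These two numbers sum to less than $\gamma P\le|Y|$.

In both cases, the document placed at $\rho$ belongs to $\Pi_a\setminus S_s$. It is thus one of the $a$ relevant documents of $\Pi_a$ or one of the $M$ non-relevant documents counted above. The range (9) contains $a+M$ integers, so all of $Y$ is placed by its end. At most $P/N+M$ non-relevant documents precede the last member of $Y$. Hence $\hat m\le M$, which proves (8).

Now insert (8) into $\Gamma$ and use (6). The error $N^{-2}$ costs at most $K/N^2\le1/N$. The ranges of $\lambda$ below and above $I$ cost at most $1/N$ and $e^{-K\gamma}\le1/N$. Both partial derivatives of $m/(a+m)$ are at most $1/a$ in absolute value. So the $a$th integral in $\Gamma$ is at least

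$$\frac{\hat m}{a+\hat m}-\frac3N\ \ge\ \frac{m_{a'}(R)}{a'+m_{a'}(R)}-\frac{|Z|+P/N}{a'}-\frac3N.$$

Sum over $\gamma P\le a'\le P-|Z|$, using $\sum1/a'\le1+\ln(1/\gamma)=O(\ell)$. The other integrals in $\Gamma$ are nonnegative. The at most $|Z|$ remaining terms of $\Delta_\gamma$ contribute at most $|Z|/P$. □

**LEMMA 5.** *The output of Algorithm 3 satisfies*

$$\mathbb E\,\Delta_\gamma\le\min_h\Delta(h)+O(\ell\gamma\,\mathbb E\,\phi+\ell/N).$$

PROOF. Since $\Gamma\le\Delta$, every round has $\mathbb E\,\Gamma(h_t(x))\le\min_h\Delta(h)+5/N$.

Fix a query and a scale. Each round multiplies the unnormalized total of $u^s$ by at most $1+\tau$. A document that is doubled $d$ times therefore satisfies $2^d\le n(1+\tau)^T$, which gives $d/T\le7\ell/K$.

The definition of $Z$ involves at most $10\ell$ scales and, by (2), at most $\phi P$ documents. So $|Z|/P$ averages at most $\gamma\phi$ over the rounds. Lemma 4 completes the proof. □

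**THEOREM 3.** *If $b>L^{1/6}$ and $k\le1/\eta$, then Algorithm 3 with $N=\eta^{-2}$ has loss at most $(1+o(1))\,\eta\max\{1,L/b\}$.*

PROOF. Here $\ell=2L$, $\gamma=\Theta(L^5e^{-b})$ and $\ln L=o(b)$. In particular $\ell\gamma\to0$. Lemma 5 and (2) give $\mathbb E\,\Delta_\gamma\le(1+o(1))\eta$.

If $\gamma P\le1$, then $\Delta=\Delta_\gamma$, and we set $z=0$. Otherwise let $a_0=\lceil\gamma P\rceil\le2\gamma P$ and $z=\min\{\gamma,\ m_{a_0}(R)/P\}$. Monotonicity of $m_a$ gives

$$\Delta_\gamma\ge z\ln\frac1{3\gamma},\qquad\Delta-\Delta_\gamma\le z+z\ln(1+\gamma/z).$$

For the second inequality, the omitted terms contribute at most $\gamma$ when $z=\gamma$, and at most $\int_0^\gamma\frac z{u+z}\,du$ otherwise.

The first inequality gives $\mathbb E\,z\le(1+o(1))\eta/b$. The right side of the second is increasing and concave in $z$. Therefore

$$\mathbb E[\Delta-\Delta_\gamma]\le(1+o(1))\,\frac\eta b\,\big((L-b)_++O(\ln L)\big).$$

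Adding $\mathbb E\,\Delta_\gamma$ proves the theorem. □

Lemma 5 also applies when the best loss is not small. Take $N=k^2$ and any $\pi$, and use $\phi\le1$ and $\Delta\le\Delta_\gamma+\gamma$. For all sufficiently large $k$, Algorithm 3 then comes within $O(\ln^5k/k^2)$ of the best MAP in the class.

### 3.5 Running Time

If $k>1/\eta$, we use lists of length $\lfloor1/\eta\rfloor$, for which $\max\{1,L/b\}$ is already 1. Theorems 2 and 3 therefore cover every $k$.

Each algorithm makes $\mathrm{poly}(1/\eta)\ln(2n)$ calls. By Observation 1, each call needs $2^{O(k)}\mathrm{poly}(1/\eta)\ln|\mathcal H|$ triples. The number of arithmetic operations outside the oracle is polynomial in these quantities and $n$. This proves Theorem 1(a).

The factor $2^{O(k)}$ comes only from the coefficients of two polynomials, and both can be replaced.

- In Section 3.3, take $g(\xi)=1-(1-\xi)^{k-1}$. It has range 1 and satisfies (3) with $K=k$.
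- In Section 3.4, take $K=(k-2)/(10\ell)$ and $B=5K\ell$. Truncate the series $e^{-u}=\sum_de^{-B}\frac{B^d}{d!}(1-u/B)^d$ at $d=2B=k-2$. The error on $[0,B]$ is at most $e^{-B/3}\le N^{-2}$, and $\tilde\Gamma$ has range $O(K)$.

The same proofs then apply with $b$ replaced by $\ln(kL)\ge b/2$. This proves Theorem 1(c).

## 4. LOWER BOUND

We first extend Table 1 from pairs to lists. We then hide the good hypothesis among decoys, so that even an exact oracle almost never returns it.

If $b\ge L$, Theorem 1(b) only asserts a loss of about $\eta$. For this, take one query with two documents, where the single relevant document is the second with probability $2\eta$. The best possible loss is exactly $\eta$. From now on we assume $b<L$.

### 4.1 Choosing the Rankings

Distributions over rankings that agree on all small subsets have been studied in voting theory, where they determine which scoring rules can be computed from partial ballots [3, 8]. We construct such a pair using the classical duality between moment matching and Chebyshev polynomials (see, e.g., [16]).

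**LEMMA 6.** *For $0<\theta<1$, there are distributions $Q_1,Q_2$ on $[0,1]$ with equal moments up to order $k-1$, such that $Q_1(\{0\})\ge1-\theta$ and $Q_2$ is supported on $[\theta/k^2,1]$.*

PROOF. Let $t=\theta/k^2$. Let $t_1,\dots,t_k$ be the extremal points of the Chebyshev polynomial of degree $k-1$ on $[t,1]$. Lagrange interpolation gives coefficients $c_e$ with $p(0)=\sum_ec_e\,p(t_e)$ for every polynomial $p$ of degree below $k$.

The $c_e$ sum to 1 and alternate in sign. Taking $p$ to be the Chebyshev polynomial gives $\sum|c_e|=\cosh2u$, where $u=(k-1)\operatorname{artanh}\sqrt t$. The measures

$$\delta_0+\sum_{c_e<0}|c_e|\,\delta_{t_e}\qquad\text{and}\qquad\sum_{c_e>0}c_e\,\delta_{t_e}$$

have equal moments up to order $k-1$, and each has mass $\cosh^2u$. Normalize them to get $Q_1$ and $Q_2$. Then $Q_1(\{0\})=1-\tanh^2u\ge1-(k-1)^2t$. □

Set $\theta=1/L$, $P=\lceil(b+3)/\eta\rceil$ and $p=2L/P$. The corpus consists of $\star$ and $P$ other documents. A query is *narrow* with probability $p$, in which case only $\star$ is relevant. Otherwise it is *broad*, and exactly the $P$ other documents are relevant.

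Define distributions $\nu_1,\nu_2$ over rankings as follows. Give the other documents independent uniform keys in $[0,1]$, give $\star$ a key from $Q_1$ or $Q_2$ respectively, and sort by increasing key. Given the key of $\star$, the probability of any ordering of $k$ documents is a polynomial of degree below $k$ in that key. So $\nu_1$ and $\nu_2$ agree on every list of at most $k$ documents.

**LEMMA 7.** *Using $\nu_1$ on narrow queries and $\nu_2$ on broad queries gives loss less than $\eta$. Any ranking chosen independently of the query type has loss at least $(1-o(1))\,\eta L/b$.*

PROOF. On a narrow query, $\nu_1$ loses at most $\theta$. On a broad query with $X$ documents ahead of $\star$, the loss is

$$\frac1P\sum_{a=X+1}^P\frac1{a+1}\le\frac1P\ln\frac{P+1}{X+1}.$$

Under $\nu_2$, inequality (5) and Jensen's inequality bound its mean by $\ln(k^2/\theta)/P=b/P$. The total is at most $p\theta+b/P=(b+2)/P<\eta$.

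Now take a ranking that is independent of the type. If $\star$ is not first, the loss is at least $p/2=L/P$. If $\star$ is first, the loss is at least $\frac{1-p}P\ln\frac{P+2}2\ge(1-o(1))L/P$. Finally, $1/P=(1-o(1))\eta/b$. □

### 4.2 Hiding the Best Hypothesis

Let queries be uniform on a large finite set $\mathcal X$. Give each query an independent type, which fixes its labels. Draw the values $h^*(x)$ independently, from $\nu_1$ for narrow $x$ and from $\nu_2$ for broad $x$. Draw $M$ *decoys*, all of whose values are independent samples from $\nu=(\nu_1+\nu_2)/2$.

The class $\mathcal H$ consists of $h^*$ and the decoys. The oracle breaks ties in favor of the decoy with the lowest index. Let $\alpha$ be the smallest nonzero probability under $\nu$. It depends only on $k$ and $\eta$.

Any call maximizes a function $F(h)=\sum_xf_x(h(x))$ in which each $f_x$ has the same mean under $\nu_1$, $\nu_2$ and $\nu$. We may take that mean to be zero. The next lemma compares the upper tails of $F$. It separates large terms from small ones, in the manner of Montgomery-Smith [11].

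**LEMMA 8.** *Fix the types, such a function $F$, and $D\ge16/\alpha^2$. There is a threshold $\vartheta$, depending only on $F$ and $D$, such that for each decoy $h$,*

$$\Pr[F(h^*)>\vartheta]\le e^{-\alpha^2D/8},\qquad\Pr[F(h)\ge\vartheta]\ge\tfrac12e^{-D/\alpha}.$$

PROOF. Let $w_x\ge0$ be the maximum of $f_x$ on the support of $\nu$. Since $f_x$ has mean zero, $|f_x|\le w_x/\alpha$ on that support. Discard the queries with $w_x=0$. If at most $D$ remain, take $\vartheta=\sum w_x$. This value is never exceeded, and a decoy attains it with probability at least $\alpha^D\ge e^{-D/\alpha}$.

Otherwise, rescale $F$ so that the numbers $a_x=\min\{1,w_x\}$ satisfy $\sum a_x^2=D$. Put $U=\sum a_xw_x$ and $\vartheta=U-2\sqrt D/\alpha$.

Consider the product measure that, at each $x$, picks a fixed maximizer of $f_x$ with probability $a_x$ and otherwise samples $\nu$. Under this measure, $F$ has mean $U$. The coordinates with $a_x=1$ are constant, so its variance is at most $D/\alpha^2$. Hence $F\ge\vartheta$ with probability at least $3/4$.

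The density of this measure with respect to the law of a decoy has second moment at most $\prod_x(1+a_x^2/\alpha)\le e^{D/\alpha}$. By Cauchy–Schwarz, $\Pr[F(h)\ge\vartheta]\ge\frac9{16}e^{-D/\alpha}$.

For $h^*$, we use

$$f_x-a_xw_x\le a_xf_x/w_x-a_x^2.$$

This is an equality when $w_x\le1$, and follows from $f_x\le w_x$ when $w_x>1$. So $F(h^*)>\vartheta$ implies

$$\sum_xa_xf_x(h^*(x))/w_x>D-2\sqrt D/\alpha\ge D/2.$$

The summands are independent, have mean zero, and are bounded by $a_x/\alpha$ in absolute value. Hoeffding's inequality gives the claim. □

**PROOF OF THEOREM 1(b).** Consider a *null run* of the learner, in which the oracle optimizes over the decoys only. Condition on the types, the labeled queries, the test query and the learner's coins.

The objectives in the null run are independent of $h^*$. By Lemma 8, the probability that $h^*$ exceeds the threshold of any call is at most $Te^{-\alpha^2D/8}$.

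The objectives do depend on the decoys. To handle this, fix a sequence of fewer than $T$ decoy indices and feed those decoys to the learner as answers. The next objective is independent of the other decoys, of which there are at least $M-T$. A union bound over sequences shows that the probability of some call in which no decoy reaches the threshold is at most

$$(M+1)^T\exp\!\left(-\tfrac12(M-T)\,e^{-D/\alpha}\right).$$

Choose $D=C_1\ln T$ and then $M=\lceil T^{C_2}\rceil$, with $C_1,C_2$ large in terms of $k$ and $\eta$. The two failure probabilities then sum to at most $\eta^2$. Outside these events, some decoy is at least as good as $h^*$ in every call, so the real run coincides with the null run.

In the null run, the output is independent of the type of the test query, unless that query was labeled. The latter has probability at most $T/|\mathcal X|$. By Lemma 7, the loss of the real run, averaged over instances, is at least

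$$(1-o(1))\,\eta L/b-\eta^2-T/|\mathcal X|.$$

As $|\mathcal X|\to\infty$, Lemma 7 and the law of large numbers give $\Pr[\Delta(h^*)>\eta]\to0$. Losses are at most 1, so some instance with $\Delta(h^*)\le\eta$ forces loss at least $(1-o(1))\,\eta L/b$. □

## 5. CONCLUSIONS AND FUTURE WORK

We have determined the asymptotically optimal approximation ratio for learning MAP through lists of $k$ documents. With pairs it is $\ln(1/\eta)/\ln\ln(1/\eta)$, and no fixed list length improves even the leading constant. A constant ratio $r>1$ is reached at list length $\eta^{-1/(2r)+o(1)}$. The required length is thus governed by the quality of the best ranker and does not depend on the size of the corpus. This gives a quantitative form to the argument of [18] that MAP calls for more than a ROCArea optimizer.

The result concerns black-box reductions. It does not make the oracle's own problem tractable, and the lower bound does not cover methods that exploit the scores or parameters of a particular class. The $o(1)$ terms also decay slowly, and we have not evaluated the algorithms experimentally.

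It remains open whether the optimal constant can be reached with calls whose size is polynomial in $k$. It would also be natural to determine the corresponding ratios for Normalized Discounted Cumulative Gain and for graded relevance.
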